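# THE PINSKER BOUND ALONG A DIFFUSION PATH

Claude

*Autonomous unpublished manuscript*

**Abstract.** A driftless diffusion in $\mathbb R^d$, $d\ge2$, is observed at $n$ equidistant times in $[0,1]$. Its diffusion matrix is a known smooth elliptic matrix multiplied by an unknown scalar function of the state. This function ranges over a bounded Sobolev class of integer order $\beta$ on a cube, near which the initial law has a bounded density. For squared error along the path, we prove that the minimax risk has order $(n\log n)^{-\beta/(\beta+1)}$ if $d=2$ and $n^{-\beta/(\beta+1)}$ for every $d\ge3$. Over shrinking neighbourhoods of the known matrix we obtain the exact constant. In the plane it is explicit and involves the transform introduced by Delattre and Hoffmann for mixed Gaussian white noise.

The same bound holds for white noise along an ancillary path. In that model, conditioning on the path changes the rate: with probability bounded away from zero, the conditional minimax risk is larger by at least a power of $\log n$ if $d=2$ and a power of $n$ if $d\ge3$.

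*Key words and phrases.* Pinsker bound, mixed normality, volatility, occupation measure, ancillary statistics, Sobolev classes.

*AMS Classification:* 62G05, 62M05, 62C20.

## 1. White noise along a random path

1.1. **Mixed Gaussian white noise.** Delattre and Hoffmann (2001) considered the model
$$dY_x=f(x)\,dx+\sqrt{V_x/n}\;dW_x, \tag{1}$$
where the variance $V$ is random, observed, and independent of $W$. They computed the exact asymptotic minimax risk over Sobolev balls. It can be strictly smaller than the average of the minimax risks given $V$, because the least favourable prior must be chosen before $V$ is drawn. When $V$ is constant in $x$, its law enters through the solution $a^\star(u)$ of
$$E\big[V^2/(uV+a^\star(u))^2\big]=1,\qquad 0<u<1. \tag{2}$$
One of their motivating examples, left there at the level of a conjecture, is the volatility of a scalar diffusion on a fixed time interval. In that example $1/V$ is the local time.

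1.2. **Volatility in several dimensions.** For $d\ge2$ there is no local time. Information accumulates on the occupation measure, which is carried by a random set of Lebesgue measure zero. The volatility can be recovered only along the path, and model (1) is no longer available.

1.3. **Formal definition.** Fix integers $d\ge2$, $\beta\ge1$ and a bounded open cube $D\subset\mathbb R^d$. The following assumptions hold throughout.

**Assumption A.** The $d\times d$ matrix $\sigma(x)$ is known and bounded, with bounded derivatives of all orders, and $A=\sigma\sigma^T$ is uniformly elliptic.

**Assumption B.** The initial law is known and has a bounded density on a neighbourhood of $\bar D$. (A deterministic start outside $\bar D$ is allowed.)

In the *diffusion model* we observe $X_{i/n}$, $0\le i\le n$, where
$$dX_t=\sqrt{1+\gamma f(X_t)}\;\sigma(X_t)\,dW_t,\qquad \gamma=\sqrt{2/d}. \tag{3}$$
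The factor $\gamma$ normalizes the Fisher information of one increment. Let $Z$ denote the solution for $f=0$. In the *Gaussian model* we observe $(Z_t,Y_t)_{t\in[0,1]}$, where
$$dY_t=f(Z_t)\,dt+n^{-1/2}dW'_t \tag{4}$$
and $W'$ is a real Brownian motion independent of $Z$. If the occupation measure of $Z$ had a density $1/V$, model (4) would reduce to one of the form (1).

Write $|f|^2_{b,U}=\int_U|\nabla^bf|^2$, summing over all ordered $b$-tuples of derivatives. We omit $U$ when it is the whole domain of $f$. For $0<\delta\le1/2$, the parameter space is
$$\mathbf W(\beta,\delta)=\{f\text{ continuous on }\mathbb R^d:\ f=0\text{ off }D,\ |f|\le\delta,\ |f|_\beta\le1\}. \tag{5}$$
No modulus of continuity is prescribed, and $\beta$ may be smaller than $d/2$.

1.4. **Objectives.** We solve Pinsker's problem for (3) and (4), and we measure the effect of conditioning on the ancillary path in (4). The diffusion model is treated directly, without any appeal to asymptotic equivalence.

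## 2. The Pinsker bound

2.1. **Earlier work.** Exact $L_2$ constants go back to Pinsker (1980). Golubev and Nussbaum (1990) treated nonuniform designs by localization. For random designs and ellipsoidal constraints, Pathak, Wainwright and Xiao (2024) characterize the minimax risk up to a constant factor by a maximization over Gaussian priors. A maximization of that type is used in Section 5.4.

For scalar diffusions on a fixed interval, volatility estimation was developed by Florens-Zmirou (1993), Hoffmann (1999) and Jacod (2000). In several dimensions, Gobet (2001) proved the parametric LAMN property and Brugière (1993) a central limit theorem for a nonparametric estimator. Multivariate minimax rates are known for a growing time horizon (Hoffmann and Ray, 2022) and for many independent paths [19]. We know of no published exact constant for one multivariate path on a fixed interval.

That the dimension of a design can replace the ambient dimension in Hölder rates is familiar; see Bickel and Li (2007). For Sobolev classes, Theorem 3 below shows that the answer depends on whether $f$ is chosen before or after the design.

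2.2. **The choice of a risk function.** An estimator is a process $(F_t)_{t\in[0,1]}$ measurable with respect to the data. In either model, put
$$\mathbf R_n(\delta)=\inf_F\sup_{f\in\mathbf W(\beta,\delta)}E_f\int_0^1\big(F_t-f(X_t)\big)^2dt, \tag{6}$$
with $X=Z$ in (4). In the terminology of Delattre and Hoffmann, this corresponds to the penalty $\Phi=1/V$. In model (4), let $\mathbf R_n^{\rm cond}(Z)$ be the same quantity with $\delta=1/2$ and the expectation taken conditionally on $Z$.

2.3. **Main results.** Let $G$ be the density of the mean occupation measure of $(Z_t)_{t\le1}$. Let $\delta_n\to0$ not too fast, as specified in Theorem 2. For $d=2$ we show, in both models, that
$$\mathbf R_n(\delta_n)\sim(\beta+1)\left(\frac{J_\beta}{2n\log n}\int_DG^{1+1/\beta}\sqrt{\det A}\;dx\right)^{\beta/(\beta+1)}. \tag{7}$$
Here $J_\beta=(2+2/\beta)\int_0^1a^\star(u)u^{2/\beta}du$, and $a^\star$ is the transform (2) for $1/V$ with density $se^{-s}$. Thus a mixed white noise reappears at small scales, with a universal mixing law.

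For $d\ge3$, we show that $n^{\beta/(\beta+1)}\mathbf R_n(\delta_n)$ converges. The limit is given by a smoothing problem along a two-sided Brownian motion.

The conditional risk in (4) is of larger order in every dimension $d\ge2$. If $d\ge2\beta+2$, it does not even tend to zero in probability.

2.4. **Organization of the paper.** Section 3 studies the translation invariant problem that describes small scales. The theorems are stated in Section 4 and proved in Section 5. Two estimates on diffusions are deferred to the Appendix.

## 3. The homogeneous case

Here $A$ is a constant positive definite matrix. Estimates are uniform over compact sets of such matrices. We write $C_R=[0,R)^d$, and $\mathcal P$ for the polynomials of degree less than $\beta$. All Gaussian fields are centred.

3.1. **The path at small scales.** We define a kernel $g_A$ and a measure $Q_A$ on measures $m$.

- For $d=2$, let $g_A$ be the constant $1/(\pi\sqrt{\det A})$. Let $Q_A$ be $1/g_A$ times the law of $m(dz)=g_AE\,dz$, with $E$ standard exponential. This is the law of Kallianpur and Robbins (1953).
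- For $d\ge3$, let $g_A$ be the Green function of Brownian motion with covariance $A$. On a cube $c$, let $Q_A$ be the distribution of the occupation measure in $c$ of this motion, started from the equilibrium measure of $c$ (whose potential equals 1 on $c$). This is the intensity of Brownian interlacements (Sznitman, 2013).

For bounded $\varphi_1,\dots,\varphi_k$ supported in $c$, a direct computation for $d=2$ and Kac's formula for $d\ge3$ give
$$\int\prod_{j=1}^km(\varphi_j)\,Q_A(dm)=\sum_{\pi}\int\prod_{j=1}^k\varphi_{\pi(j)}(z_j)\prod_{j<k}g_A(z_{j+1}-z_j)\,dz, \tag{8}$$
where $\pi$ runs over permutations. These moments grow at most like $C^kk!$, so they determine $Q_A$ on $\{m(c)>0\}$. The definitions for different cubes therefore agree. For $c$ of side $t$,
$$\int m(\varphi)\,Q_A(dm)=\int\varphi,\qquad Q_A(m(c)>0)\le Ct^{d-2}. \tag{9}$$

Next we describe $m$ as seen from one of its own points $z$. For $d\ge3$, let $m_z$ be the occupation measure of a two-sided Brownian motion with covariance $A$ started at $z$. For $d=2$, let $m_z$ be $g_AU$ times Lebesgue measure, where $U$ has density $se^{-s}$. Comparing moments with (8) yields, for $H\ge0$,
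$$\int\!\!\int_cH(z,m|_c)\,m(dz)\,Q_A(dm)=\int_cE\,H(z,m_z|_c)\,dz. \tag{10}$$
In particular, $Q_A$-almost everywhere on $\{m(c)>0\}$, no nonzero polynomial vanishes $m$-a.e. on $c$. For $d\ge3$, this holds because the positions of Brownian motion at any finite set of small positive rational times have a joint density.

3.2. **The constant.** To *observe $\xi$ on $m$* means to observe $m$ and $\varphi\mapsto m(\varphi\xi)+W_m(\varphi)$, where $W_m$ is Gaussian white noise with variance $m(\varphi^2)$. For a smooth stationary Gaussian field $\xi$, independent of $m_0$, put
$$\Psi_A(\xi)=E\,\mathrm{Var}\big(\xi(0)\mid\xi\text{ observed on }m_0\big),$$
$$\kappa(A)=\sup\{\Psi_A(\xi):E|\nabla^\beta\xi(0)|^2\le1\}. \tag{11}$$
The law of $m_0$ is unchanged when space is dilated by $t$ and mass is multiplied by $t^2$. Replacing $\xi$ by $t^{-1}\xi(\cdot/t)$, we obtain
$$\sup\{\Psi_A(\xi):E|\nabla^\beta\xi(0)|^2\le e\}=\kappa(A)\,e^{1/(\beta+1)}. \tag{12}$$

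**Proposition 1.** *Let $d=2$ and $\psi(z)=E(1+zU)^{-2}$. Then*
$$\kappa(A)=(\beta+1)\left(\frac{J_\beta\sqrt{\det A}}{4(\beta+1)}\right)^{\beta/(\beta+1)},\qquad J_\beta=\int_0^\infty\psi(z)^{1+1/\beta}dz. \tag{13}$$

*Proof.* Let $(2\pi)^{-2}s(\omega)d\omega$ be the absolutely continuous part of the spectral measure of $\xi$. Wiener's smoothing formula gives
$$\Psi_A(\xi)=\frac1{4\pi^2}\int E\frac{s(\omega)}{1+g_AUs(\omega)}\,d\omega=\frac1{4\pi^2}\int\!\!\int_0^{s(\omega)}\psi(g_Az)\,dz\,d\omega.$$
The constraint is $(2\pi)^{-2}\int|\omega|^{2\beta}s\le1$. Since $\psi$ decreases, the optimal region of integration is $\{\psi(g_Az)>\lambda|\omega|^{2\beta}\}$ for some $\lambda>0$. Truncating the corresponding $s$ gives admissible fields that approach its value.

With $L=J_\beta/(4\pi g_A)$, this value is $L\lambda^{-1/\beta}$, and the constraint reads $L\lambda^{-1-1/\beta}=\beta+1$. This proves (13). The integral is finite because $\psi\le1$ and $\int\psi=1$. Finally $a^\star(u)=u\psi^{-1}(u^2)$ when $V=1/U$, so the two expressions for $J_\beta$ agree. □

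3.3. **Reduction to cubes.** Let $\xi$ be a Gaussian field vanishing off a cube, with covariance operator $T$ in $L_2(m)$. When $\xi$ is observed on $m$, its Bayes risk in $L_2(m)$ is
$$\mathcal B(\xi,m)=\mathrm{tr}\,T(I+T)^{-1}.$$
Put $\mathbf B_A(\xi)=\int\mathcal B(\xi,m)\,Q_A(dm)$.

The map $T\mapsto\mathrm{tr}\,T(I+T)^{-1}$ is increasing, concave and subadditive. For jointly Gaussian fields, $T_{\xi+\xi'}\le(1+s)T_\xi+(1+1/s)T_{\xi'}$ for all $s>0$. Hence $\mathbf B_A^{1/2}$ satisfies the triangle inequality. Moreover, $\mathcal B$ decreases when $\xi$ is multiplied by an indicator, and it is bounded by both the trace and the rank of $T$.

Let $S$ be a union of grid cubes of side $t$. On each of them, split $\xi$ into its projection on polynomials of degree less than $b$ and a remainder. The rank bound, the trace bound, Poincaré's inequality and (9) give
$$\mathbf B_A(\xi1_S)\le C_b\big(t^{2b}E|\xi|_{b,S}^2+t^{-2}|S|\big). \tag{14}$$

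**Lemma 1.** *Fix $e_0$. To each smooth Gaussian field $\xi$ on $C_R$ with $E|\xi|_\beta^2\le e_0R^d$, one can associate a smooth Gaussian field $\xi'$, compactly supported in the interior of $C_R$, such that*
$$E|\xi'|_\beta^2\le(1+o(1))E|\xi|_\beta^2,\qquad \mathbf B_A(\xi')\ge\mathbf B_A(\xi)-o(R^d),$$
*uniformly in $\xi$ as the integer $R$ tends to infinity.*

*Proof.* Take a smooth, compactly supported probability density with nonnegative Fourier transform. Let $\mathcal K$ be convolution with its dilation by $s=R^{1/4}$. Then $\zeta=(I-\mathcal K)^\beta\xi$ is defined at distance more than $\sqrt R$ from the boundary. On that region,
$$|\zeta|_\beta\le|\xi|_\beta,\qquad|\zeta|_j\le Cs^{\beta-j}|\xi|_\beta\ \ (j<\beta),\qquad|\xi-\zeta|_{\beta+1}\le Cs^{-1}|\xi|_\beta.$$
For the first inequality, apply the $L_2$ contraction $(I-\mathcal K)^\beta$ to $1_{C_R}\nabla^\beta\xi$.

Let $S$ be the inner cube at distance $\lceil3\sqrt R\rceil$ from the boundary. Let $\chi$ be a cutoff at scale $\sqrt R$, equal to 1 on $S$ and supported in the region above. Set $\xi'=\chi\zeta$. Leibniz's formula gives $|\xi'|_\beta\le(1+Cs/\sqrt R)|\xi|_\beta$.

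Now write $\xi=\xi'1_S+(\xi-\zeta)1_S+\xi1_{C_R\setminus S}$. For the second term, use (14) with $b=\beta+1$ and $t\to\infty$ slowly. For the third, use it with $b=\beta$ and $t\to0$ slowly. Both have $\mathbf B_A=o(R^d)$. Since $\mathbf B_A(\xi)=O(R^d)$ by (14), the triangle inequality concludes. □

**Proposition 2.** *The function $\kappa$ is positive, finite and continuous. Moreover:*

(i) *Uniformly over smooth Gaussian fields on $C_R$ with $e=R^{-d}E|\xi|_\beta^2\le e_0$,*
$$\mathbf B_A(\xi)\le R^d\big(\kappa(A)e^{1/(\beta+1)}+o(1)\big)\qquad(R\to\infty).$$

(ii) *For $e,\eta>0$ there are $R$ and a finite sum $\xi=\sum\theta_a\varphi_a$, with independent standard normal $\theta_a$ and smooth $\varphi_a$ compactly supported inside $C_R$, such that*
$$E|\xi|_\beta^2\le eR^d,\qquad\mathbf B_A(\xi)\ge R^d\big(\kappa(A)e^{1/(\beta+1)}-\eta\big).$$

*Proof.* Let $\xi$ be compactly supported inside $C_R$. Tile space with independent copies and shift the tiling uniformly. Let $\bar\xi$ be the stationary Gaussian field with the same covariance as the result. Then $E|\nabla^\beta\bar\xi(0)|^2=R^{-d}E|\xi|_\beta^2$.

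The Bayes error for $\bar\xi(0)$ equals the best linear error for the shifted tiling. This is at least the Bayes error when the shift is revealed. By (10), $\Psi_A(\bar\xi)\ge R^{-d}\mathbf B_A(\xi)$. This gives $\kappa>0$ and, with (12) and Lemma 1, assertion (i).

Conversely, let $\xi$ be stationary. Discarding the observations outside $C_R$ increases conditional variances, so (10) gives $\mathbf B_A(\xi1_{C_R})\ge R^d\Psi_A(\xi)$. By (14), $\kappa<\infty$. For (ii), apply Lemma 1 to a nearly optimal field in (12), with a slightly smaller $e$. Then truncate its orthogonal series, using the trace bound for the tail.

Continuity follows from (13) if $d=2$, and from a linear change of variables if $d\ge3$. □

## 4. The general case

Define $h=h_n\to0$ and $r_n=h^{2\beta}$ by
$$nh^{2\beta+2}\log(1/h)=1\quad(d=2),\qquad nh^{2\beta+2}=1\quad(d\ge3). \tag{15}$$
Thus $r_n\sim\big((2\beta+2)/(n\log n)\big)^{\beta/(\beta+1)}$ if $d=2$, and $r_n=n^{-\beta/(\beta+1)}$ otherwise.

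**Theorem 1.** *Under Assumptions A and B, $\mathbf R_n(1/2)\asymp r_n$ in both models.*

**Theorem 2.** *Under Assumptions A and B, let $\delta_n\le1/2$ satisfy $\delta_n/(r_n^{1/2}\log n)\to\infty$. In the diffusion model, suppose also that $\delta_n\to0$. Then*
$$\lim_{n\to\infty}\frac{\mathbf R_n(\delta_n)}{r_n}=P^\star:=\left(\int_D\big[G(x)\,\kappa(A(x))\big]^{(\beta+1)/\beta}dx\right)^{\beta/(\beta+1)}. \tag{16}$$
*For $d=2$, this is formula (7).*

**Theorem 3.** *In the Gaussian model, under Assumptions A and B, there is $c>0$ such that for all large $n$, on an event of probability at least $c$,*
$$\mathbf R_n^{\rm cond}(Z)\ge c\times\begin{cases}r_n(\log n)^{1/(\beta+1)},&d=2,\\ n^{-(2\beta+2-d)/(2\beta+4-d)},&3\le d<2\beta+2,\\ 1,&d\ge2\beta+2.\end{cases}$$

*Remark 1.* A function chosen after the path can place all its Sobolev energy in a thin neighbourhood of the path. A function chosen beforehand spends nearly all its energy where the path never goes. In the setting of Delattre and Hoffmann the order of these choices affects a constant. Here it affects the rate.

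*Remark 2.* Our estimators have the form $F_t=\hat f(X_{\lfloor nt\rfloor/n})$. Those of Theorem 2 use $\beta$, $\sigma$ and $G$. Adaptation, unknown drifts and fully unknown diffusion matrices are not treated.

## 5. Proofs

Constants $C$ do not depend on $n$ or $f$, and remainders are uniform in $f$. Put
$$N=nr_n,\qquad q=Nh^d,\qquad X_{(i)}=X_{i/n},\qquad\bar X_t=X_{(\lfloor nt\rfloor)}.$$
Thus $q=1/\log(1/h)$ if $d=2$, and $q=h^{d-2}$ otherwise. Sums over $i$ run from $0$ to $n-1$.

5.1. **Preliminaries.** Let $\phi_\Sigma$ be the centred normal density with covariance $\Sigma$. For $t\le3$, the transition density $p_t(x,y)$ of $Z$ has upper and lower bounds of the form $C_1t^{-d/2}e^{-C_2|y-x|^2/t}$, and
$$|p_t(x,y)-\phi_{tA(x)}(y-x)|\le Ct^{(1-d)/2}e^{-|y-x|^2/(Ct)} \tag{17}$$
(Friedman, 1964; Aronson, 1967). By Assumption B, the density of $Z_t$ is then uniformly bounded on a neighbourhood $D'$ of $\bar D$, where $G$ is continuous and positive.

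The solution of (3) is a time change, $X_t=Z_{\tau(t)}$ with $|\tau'-1|\le\delta$. Hence
$$E\int_0^1\varphi(X_t)\,dt\le C\int\varphi\qquad\text{for }\varphi\ge0\text{ supported in }D'. \tag{18}$$
For a cube $c$ of side $hR$ meeting $D$, with $R\ge1$,
$$P(X\text{ visits }c\text{ before time }1)\le CqR^{d-1}. \tag{19}$$
Indeed, this is trivial unless $s=hR$ is small. In that case $Z$ spends mean time at most $Cs^d$ in $c$ before time 3. Started in $\bar c$, it spends mean time at least $s^2/C$ there before time 1, with an extra factor $\log(1/s)$ if $d=2$. The strong Markov property gives (19).

Let $\ell=n^{-1/2}\log^2n$, so that $\ell=o(h)$ and $\ell^2=o(r_n)$. Let $\mathcal E$ be the event that $X$ moves by at most $\ell$ on every time interval of length $3n^{-1}\log n$. Its complement has probability smaller than any power of $1/n$. We discard it without comment when the variables involved have polynomially bounded moments.

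In model (3), define
$$y_i=\big(n|\sigma(X_{(i)})^{-1}(X_{(i+1)}-X_{(i)})|^2-d\big)/\sqrt{2d}.$$
Itô's formula gives
$$y_i=n\int_{i/n}^{(i+1)/n}f(X_t)\,dt+\rho_i+\varepsilon_i. \tag{20}$$
Here $E\rho_i^2\le C/n$, and $|\rho_i|\le C\ell$ on $\mathcal E$. The $\varepsilon_i$ are martingale differences with a uniform conditional exponential moment and conditional variance $1+O(\delta+n^{-1/2})$. In model (4), take $y_i=n(Y_{(i+1)/n}-Y_{i/n})$. Then (20) holds with $\rho_i=0$ and standard normal $\varepsilon_i$ independent of $Z$.

5.2. **A local limit theorem.** Fix $R$. A *test function* is a Lipschitz function multiplied by $1_{C_R}$. Given $x_n\to x\in D'$, put
$$z_i=\frac{X_{(i)}-x_n}h,\qquad m_n=r_n\sum_i\delta_{z_i},\qquad M_n(\varphi)=h^\beta\sum_i\varphi(z_i)\varepsilon_i.$$
Let $\boldsymbol\varphi$ be a finite vector of test functions that includes $1_{C_R}$.

**Lemma 2.** *Under the assumptions of Theorem 2, uniformly over $\mathbf W(\beta,\delta_n)$:*

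(i) *For each integer $k\ge1$, $Em_n(C_R)^k=O(q)$. The maximum of the absolute partial sums of $M_n(\varphi)$ has $2k$-th moment $O(q)$.*

(ii) *The measure $q^{-1}E[m_n(C_R);\,m_n(\boldsymbol\varphi)\in\cdot\,]$ converges weakly to*
$$G(x)\int m(C_R)\,1\{m(\boldsymbol\varphi)\in\cdot\,\}\,Q_{A(x)}(dm).$$

(iii) *Let $H_n=H(m_n(\boldsymbol\varphi))$, where $H(0)=0$, $|H|\le1$ and $H$ is 1-Lipschitz. Uniformly in $H$,*
$$E[H_nM_n(\varphi)]=o(q),\qquad E\big[H_n\big(M_n(\varphi)^2-m_n(\varphi^2)\big)\big]=o(q).$$

Since $x_n$ is arbitrary, these statements are locally uniform in $x$, and the limit in (ii) is continuous in $x$.

*Proof.* *Step 1: the process $Z$.* We use the moment method of Darling and Kac (1957). Put $m^Z(\varphi)=N\int_0^1\varphi((Z_t-x_n)/h)\,dt$. By (17), for every fixed $0<s\le3$ and $z\ne z'$,
$$q\int_0^sp_t(x_n+hz,x_n+hz')\,dt\to g_{A(x)}(z'-z).$$
The left side is dominated by $C|z-z'|^{2-d}$, or by $C(1+|\log|z-z'||)$ if $d=2$.

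Expand $q^{-1}E\prod_{j\le k}m^Z(\varphi_j)$ over ordered times $t_1<\dots<t_k\le1$. This domain contains $\{t_1\le1-ks,\text{ all gaps}\le s\}$ and is contained in $\{t_1\le1,\text{ all gaps}\le1\}$. Let $n\to\infty$ and then $s\to0$. For nonnegative $\varphi_j$, and hence by linearity for all, the limit is $G(x)$ times (8). These moments are determining, so (ii) holds for $m^Z$. The moments remain $O(q)$ with time horizon 2.

*Step 2: time change and sampling.* Replacing $Z$ by $X$ changes $m^Z(\varphi)$ by $O(\delta_nq)$ in $L_1$ in model (3), since the density of $Z_t$ is bounded on $D'$.

On $\mathcal E$, shifting time by at most $3n^{-1}\log n$ changes $\varphi((X_t-x_n)/h)$ by at most the oscillation of $\varphi$ on a ball of radius $\ell/h$. That oscillation has integral $O(\ell/h)$. By (18), $E|m_n(\varphi)-m^Z(\varphi)|=o(q)$. Testing against compactly supported Lipschitz functions, and noting that total masses converge, we obtain (ii).

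On $\mathcal E$, $m_n(C_R)$ is at most a constant times the $m^Z$-mass of a larger cube with horizon 2. This and the Burkholder–Rosenthal inequality give (i).

*Step 3: proof of (iii).* Only model (3) needs an argument. We have
$$M_n(\varphi)^2-m_n(\varphi^2)=\sum_i2h^\beta\varphi(z_i)M_{n,i}\,\varepsilon_i+r_n\sum_i\varphi(z_i)^2(\varepsilon_i^2-1),$$
where $M_{n,i}$ is the partial sum over indices below $i$. The last term has second moment $o(q)$, and $EH_n^2=O(q)$. So it suffices to prove
$$E\Big[H_n\sum_iw_i\varepsilon_i\Big]=o(q) \tag{21}$$
for $w_i=h^\beta\varphi(z_i)$ and for $w_i=h^\beta\varphi(z_i)M_{n,i}$. In both cases $E\sum w_i^2=O(q)$ by (i).

Split the indices into consecutive segments of lengths $k_j\in[\log n,3\log n]$. Let $i'$ be the first index of the segment containing $i$. As in Step 2, the variable $r_n\sum_i(\varphi(z_i)-\varphi(z_{i'}))^2$ has mean $o(q)$ and third moment $O(q)$. Its second moment is therefore $o(q)$. Also, the conditional variance of $M_{n,i}-M_{n,i'}$ is $O(r_n\log n)$. By (i) and Cauchy–Schwarz, $E\sum(w_i-w_{i'})^2=o(q)$.

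Similarly $E(H_n-H_n')^2=o(q)$, where $H_n'$ is computed from the points $z_{i'}$. We may thus replace $(H_n,w_i)$ by $(H'_n,w_{i'})$ in (21).

Let $i_j$ be the first index of segment $j$, and let $S_j=k_j^{-1/2}\sum\varepsilon_i$, summed over that segment. Let $L_j$ be the conditional expectation of $H_n'$ given the past at time $i_j/n$. Then
$$E\Big[H_n'\sum_iw_{i'}\varepsilon_i\Big]=\sum_jE\big[k_j^{1/2}w_{i_j}S_j(L_{j+1}-L_j)\big].$$
By the Markov property, $L_{j+1}$ depends on segment $j$ only through its endpoints. So $S_j$ may be replaced by its conditional mean given the past and the right endpoint. By Lemma 5 in the Appendix, this mean has conditional $L_2$ norm $o(1)$. The sum is therefore at most $o(1)\,(E\sum w_{i'}^2)^{1/2}(EH_n'^2)^{1/2}=o(q)$ in absolute value. □

5.3. **Proof of Theorem 1: upper bound.** Fix an integer $R\ge2$ and a grid of side $hR$. The grid cubes that meet $D$ are called *blocks*. Estimators are set to zero outside the blocks.

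**Lemma 3.** *Let $\tilde f$ be polynomial of degree at most $p$ on each grid cube $c$, with $\int_c(f-\tilde f)^2\le\eta r_n|f|^2_{\beta,c}$. Uniformly over $\mathbf W(\beta,1/2)$,*
$$E\int_0^1\big(\tilde f(\bar X_t)-f(X_t)\big)^2dt\le(C\eta+o(1))\,r_n,$$
*where $C$ does not depend on $R$, $p$ or $\eta$.*

*Proof.* By (18), $\tilde f(X_t)-f(X_t)$ contributes at most $C\eta r_n$. On $\mathcal E$ we have $|\tilde f(\bar X_t)-\tilde f(X_t)|\le\omega(X_t)$, where $\omega(x)$ is the oscillation of $\tilde f$ within distance $\ell$ of $x$.

Let $c^*$ be the concentric triple of $c$, and let $P\in\mathcal P$ be the $L_2(c^*)$ projection of $f$. The piecewise polynomial $\tilde f-P$ has squared norm $O(r_n|f|^2_{\beta,c^*})$ on $c^*$. Use equivalence of norms on polynomials, treating separately the points within $\ell$ of a face. This gives
$$\int_c\omega^2\le C_{R,p,\eta}\big\{(\ell/h)\,r_n|f|^2_{\beta,c^*}+\ell^2\big(|f|^2_{1,c^*}+|f|^2_{\beta,c^*}\big)\big\}.$$
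Since $|f|_1\le C$ by Poincaré's inequality, the sum over $c$ is $o(r_n)$. Apply (18) again. □

Let $u_0$ be the blockwise $L_2$ projection of $f$ on $\mathcal P$. The next estimator is of minimum complexity type (Barron and Cover, 1991), with a charge only for the cubes that the path visits.

**Lemma 4.** *For any data-dependent union $S$ of blocks, there is an estimator $\hat u$ such that, for large $n$ and all $f\in\mathbf W(\beta,1/2)$,*
$$E\int_{\bar X_t\in S}\big(\hat u(\bar X_t)-f(X_t)\big)^2dt\le C\,E\int_{\bar X_t\in S}\big(u_0(\bar X_t)-f(X_t)\big)^2dt+Cr_n\frac{\log R}R,$$
*with $C$ independent of $R$.*

*Proof.* Consider nested grids of sides $hR_j$, $R_j=2^jR$, up to the first level $J$ with $hR_J\ge1$. Keep the cubes that meet $D$. To each cube of level $j$ attach an element of $\mathcal P$ whose coefficients, in monomials scaled to the cube, are integer multiples of $h^\beta/R_j$. A *candidate* $u$ is the sum of these pieces, truncated to $[-1,1]$.

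Give each integer $k$ a probability $\pi(k)\propto(1+k^2)^{-1}$. Let $\mathrm{pen}(u)$ be the sum of $-\log\pi(k)$ over the coefficients of the cubes that contain an observation. Define $\hat u$ as a minimizer of
$$\sum_{X_{(i)}\in S}\big(y_i-u(X_{(i)})\big)^2+\mathrm{pen}(u)/(4c_0),$$
with $c_0>0$ chosen below.

Let $u_j$ be the piecewise projection of $f$ on $\mathcal P$ at level $j$, and put $u_{J+1}=0$. By Poincaré's inequality, the squared coefficients of $u_j-u_{j+1}$ have average at most $C(hR_j)^{2\beta}$. Rounding them gives a deterministic candidate $u^*$, within $Ch^\beta/R$ of the truncation of $u_0$ on the blocks. There are of order $(hR_j)^{-d}$ cubes at level $j$. By (19) and Jensen's inequality,
$$E\,\mathrm{pen}(u^*)\le CN\sum_j\frac{\log R_j}{R_j}\le CN\frac{\log R}R.$$
The number $n_0$ of blocks containing an observation satisfies $En_0\le CN/R$.

For deterministic $S$ and $u$, put $\varphi_i=(1_S(u-u^*))(X_{(i)})$, so that $|\varphi_i|\le2$. If $c_0$ is small, $\exp\{c_0\sum(8\varphi_i\varepsilon_i-\varphi_i^2)\}$ has mean at most 1. Average this over independent coefficients of law $\pi$ and over uniformly distributed $S$. The result $\Xi$ has $E\Xi\le1$. Unvisited cubes integrate out, so simultaneously for all $S$ and $u$,
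$$c_0\sum_i(8\varphi_i\varepsilon_i-\varphi_i^2)\le\mathrm{pen}(u)+n_0+\log\Xi.$$
Combine this with the defining inequality of $\hat u$. For $u=\hat u$ we obtain
$$E\sum_i\varphi_i^2\le8E\sum_{X_{(i)}\in S}\big(y_i-\varepsilon_i-u^*(X_{(i)})\big)^2+CE\big(\mathrm{pen}(u^*)+n_0\big).$$
The lemma follows from (20), because truncation does not increase the distance to $f(X_t)$. □

Take $R=2$ and let $S$ be the union of all blocks. Lemmas 3 and 4 give $\mathbf R_n(1/2)\le Cr_n$. The lower bound of Theorem 1 follows from Theorem 2.

5.4. **Proof of Theorem 2: upper bound.** Put $\lambda=P^\star/(\beta+1)$ and
$$w(x)=\sup_{e\ge0}\big\{G(x)\kappa(A(x))e^{1/(\beta+1)}-\lambda e\big\}.$$
Elementary calculus gives $\lambda+\int_Dw=P^\star$. Fix $\eta>0$. We shall choose in turn a large $R$, a large degree $p$ and a small $\tau$, and then let $n\to\infty$.

*Step 1: finite dimension.* On the block $c=x_c+hC_R$, write $f=h^\beta g((\cdot-x_c)/h)$. Modulo $\mathcal P$, project $g$ on the polynomials of degree at most $p$, for the norm $|\cdot|_{\beta,C_R}$. Choose the representative $\tilde g$ with $g-\tilde g\perp\mathcal P$ in $L_2(C_R)$. By Rellich's theorem, for $p$ large, $\int(g-\tilde g)^2\le\eta|g|_\beta^2$ for all $g$. So the corresponding $\tilde f$ satisfies the hypothesis of Lemma 3.

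Fix polynomials $e_a$ forming an orthonormal basis of this quotient space. Let $v_c$ be the coordinate vector of $\tilde g$. The $v_c$ are deterministic, and $\sum_c|v_c|^2\le h^{-d}$.

*Step 2: the filter.* For a measure $m$ on $C_R$, let $\Gamma$ be the Gram matrix of the $e_a$ in $L_2(m)$ after projecting out $\mathcal P$. For a matrix $K\ge0$, put
$$T=\Gamma^{1/2}K\Gamma^{1/2},\qquad\Lambda=\Gamma^{1/2}(I+T)^{-2}\Gamma^{1/2},\qquad\upsilon=\mathrm{tr}\,T^2(I+T)^{-2}.$$
Choose $K=K_c$ to maximize
$$\Theta(K)=G(x_c)\int\mathrm{tr}\,T(I+T)^{-1}dQ_{A(x_c)}-\lambda\,\mathrm{tr}K.$$
Projecting out $\mathcal P$ decreases the Gram matrix. So the integral is at most $\mathbf B_{A(x_c)}(\xi)$, where $\xi=\sum\theta_ae_a$, $\theta\sim\mathcal N(0,K)$ and $E|\xi|^2_\beta=\mathrm{tr}K$. By (14) with small $t$, the maximum exists and $\mathrm{tr}K_c\le e_0R^d$, with $e_0$ independent of $R$ and $p$. Proposition 2(i) gives $\Theta(K_c)\le R^d(w(x_c)+\eta)$ for large $R$.

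The gradient of $\mathrm{tr}\,T(I+T)^{-1}$ in $K$ is $\Lambda$, and $\mathrm{tr}\,T(I+T)^{-1}=\upsilon+\mathrm{tr}\,\Lambda K$. Differentiating $\Theta$ at $K_c$ in the directions $vv^T$ and $\pm K_c$ yields
$$G(x_c)\int\Lambda\,dQ_{A(x_c)}\le\lambda I,\qquad G(x_c)\int\upsilon\,dQ_{A(x_c)}=\Theta(K_c)\le R^d(w(x_c)+\eta). \tag{22}$$

*Step 3: the estimator.* Use the notation of Section 5.2 with $x_n=x_c$, and let $m_c=m_n|_{C_R}$. Call $c$ *good* if $m_c(C_R)<1/\tau$ and the Gram matrix of a fixed basis of $\mathcal P$ in $L_2(m_c)$ exceeds $\tau I$. On a good block, minimize
$$\sum_{X_{(i)}\in c}\big(y_i-h^\beta\hat g(z_i)\big)^2+|u|^2\quad\text{over}\quad\hat g=P+\sum_a(K_c^{1/2}u)_ae_a,\ \ P\in\mathcal P,$$
and set $\hat f=h^\beta\hat g((\cdot-x_c)/h)$. On the union $S$ of the other blocks, take $\hat f=\hat u$ from Lemma 4. Let $F_t=\hat f(\bar X_t)$.

*Step 4: blocks that are not good.* The functions $f$ and $\tilde f$ have the same projection $u_0$. Hence
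$$n\int_{\bar X_t\in c}(u_0-\tilde f)^2(\bar X_t)\,dt\le C_{R,p}|v_c|^2m_c(C_R).$$
By Lemma 2(ii) and the nondegeneracy noted after (10), $\limsup_n\max_cq^{-1}E[m_c(C_R);c\subset S]$ tends to 0 with $\tau$. For small $\tau$, Lemmas 3 and 4 therefore bound the risk on $S$ by $C(\eta+R^{-1}\log R)r_n$.

*Step 5: good blocks.* The map from responses to fitted values is a linear contraction. By (20) and Lemma 3, we may replace $y_i$ by $\tilde f(X_{(i)})+\varepsilon_i$, and the target $f(X_t)$ by $\tilde f(\bar X_t)$. This changes the square root of the total risk by at most $C(\eta r_n)^{1/2}$.

After this replacement, $n$ times the loss on $c$ equals
$$v_c^T\Lambda v_c+2v_c^TH_1\mathbf M+\mathbf M^TH_2\mathbf M.$$
Here $\mathbf M$ lists $M_n(\varphi)$ over a basis of the polynomials of degree at most $p$. The matrices $H_1,H_2$ are smooth functions of the Gram matrix of that basis, wherever its restriction to $\mathcal P$ is invertible. If $\mathbf M\mathbf M^T$ is replaced by that Gram matrix, the last term becomes the usual ridge variance $\dim\mathcal P+\upsilon$.

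The loss is nonnegative. So we may bound the indicator of goodness by a Lipschitz cutoff supported where the conditions hold with $\tau/2$. Lemma 2(iii), polarization and (19) then bound $n$ times the expected loss by
$$v_c^T(E\Lambda)v_c+E\upsilon+CqR^{d-1}+o(q)(1+|v_c|^2).$$
The ratios $\Lambda/m(C_R)$ and $\upsilon/m(C_R)$ are bounded. They are jointly continuous in $K$ and the Gram matrix on the nondegenerate set. Hence Lemma 2(ii) applies uniformly in $c$. By (22), the last display is at most
$$q\big\{(\lambda+o(1))|v_c|^2+R^d\big(w(x_c)+\eta+C/R+o(1)\big)\big\}.$$
Summing over blocks gives $N\{\lambda+\int_Dw+C\eta+C/R+o(1)\}$. As $\eta$ and $1/R$ are arbitrarily small, $\limsup\mathbf R_n(\delta_n)/r_n\le P^\star$. □

5.5. **Proof of Theorem 2: lower bound.** The van Trees inequality would replace the random information by its mean, which is too crude here. We compare the posterior with a Gaussian law instead.

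*Step 1: the prior.* Fix $\eta>0$. Let $e(x)$ be proportional to $[G(x)\kappa(A(x))]^{(\beta+1)/\beta}$, with $\int_De$ slightly less than 1. Apply Proposition 2(ii) at each point of $\bar D$. By continuity and compactness, $D$ can be divided into finitely many cubes $D_l$, with fields $\xi_l$ on $C_{R_l}$ as in that proposition, such that
$$\sum_l|D_l|R_l^{-d}E|\xi_l|_\beta^2<1,\qquad\sum_lR_l^{-d}\int_{D_l}G(x)\mathbf B_{A(x)}(\xi_l)\,dx>P^\star-\eta.$$
On each grid cube of side $hR_l$ inside $D_l$, place an independent copy of $h^\beta\xi_l((\cdot-x_c)/h)$. This defines $f_\theta=\theta^T\mathbf e$, where $\mathbf e$ is a vector of $O(h^{-d})$ functions and $\theta$ has the standard normal law $\Pi$.

By the law of large numbers, the set
$$\mathcal A=\{|f_\theta|_\beta\le1,\ |\theta|_\infty\le\log n\}$$
has probability tending to 1. On it, $f_\theta\in\mathbf W(\beta,\delta_n)$ for large $n$. Our prior is $\Pi(\cdot\mid\mathcal A)$, and expectations below include it.

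Consider model (3), and put $\Gamma_n=\sum_i\mathbf e(X_{(i)})\mathbf e(X_{(i)})^T$. This matrix is block diagonal, so Lemma 2(ii) gives, for large $n$,
$$E\,\mathrm{tr}\,\Gamma_n(I+\Gamma_n)^{-1}=\sum_l\sum_{c\subset D_l}E\,\mathcal B(\xi_l,m_c)\ge N(P^\star-\eta). \tag{23}$$
On $\mathcal A$ we have $\|\nabla f_\theta\|_\infty^2\le Cr_nh^{-2}\log^2n=o(N)$. So the target $f(X_t)$ may be replaced by $f(\bar X_t)$. Then $n$ times the Bayes risk is at least $E\,\mathrm{tr}\,\Gamma_n\Sigma_n$, where $\Sigma_n$ is the covariance of the posterior $\Pi_n$.

*Step 2: an entropy bound.* Let $p_\theta$ be the density of the data given $X_0$, and let $p^E_\theta$ be that of the Euler scheme. Put
$$\tilde p_\theta=p_0^E\exp\sum_i\big\{f_\theta(X_{(i)})y_i-f_\theta(X_{(i)})^2/2\big\}.$$
The probability $\nu$ proportional to $\tilde p_\theta\,\Pi(d\theta)$ is Gaussian, with covariance $(I+\Gamma_n)^{-1}$ and mean $\hat\theta=(I+\Gamma_n)^{-1}\sum\mathbf e(X_{(i)})y_i$. Let $\nu'$ be $\nu$ conditioned on $\mathcal A'=\{|\theta|_\infty\le h^{-\beta/4}\}\supset\mathcal A$. On $\mathcal A'$, we have $n\|f_\theta\|_\infty^3=o(N)$.

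Write $\mathrm{KL}$ for relative entropy. Bayes' formula and Jensen's inequality give
$$E\,\mathrm{KL}(\Pi_n\|\nu')\le\log\frac1{\Pi(\mathcal A)}+\sup_{\theta\in\mathcal A}E_\theta\log\frac{p_\theta}{\tilde p_\theta}+\sup_{\theta\in\mathcal A'}\log\int\tilde p_\theta. \tag{24}$$
Under $p_0^E$, the $y_i$ are independent standardized chi-square variables. Conditioning successively, the last term is at most $Cn\sup_{\mathcal A'}\|f_\theta\|_\infty^3=o(N)$.

For the middle term, Lemma 6 in the Appendix and the chain rule give
$$E_\theta\log(p_\theta/p_\theta^E)\le C(1+\|\nabla f_\theta\|_\infty^2)=o(N).$$
With $f_i=f_\theta(X_{(i)})$, the explicit Gaussian densities give
$$\log\frac{p_\theta^E}{\tilde p_\theta}=\sum_i\Big\{-\frac{\gamma f_i^2y_i}{1+\gamma f_i}+O(|f_i|^3)\Big\}.$$
By (20), this has mean $o(N)$. Thus the right side of (24) is $o(N)$.

*Step 3: conclusion.* By (20) and Lemma 2(i), every moment of every coordinate of $\hat\theta$ is bounded by a power of $\log n$. The covariance of $\nu$ is at most $I$. So the event $\Omega=\{\nu(\mathcal A')\ge1/2\}$ has probability $1-O(1/n)$. On $\Omega$, $\mathrm{KL}(\Pi_n\|\nu)\le\mathrm{KL}(\Pi_n\|\nu')+\log2$.

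Talagrand's (1996) inequality provides a coupling of $\theta\sim\Pi_n$ and $\theta'\sim\nu$ under which $(\theta-\theta')^T(I+\Gamma_n)(\theta-\theta')$ has mean at most $2\,\mathrm{KL}(\Pi_n\|\nu)$. Therefore
$$(\mathrm{tr}\,\Gamma_n\Sigma_n)^{1/2}\ge\big(\mathrm{tr}\,\Gamma_n(I+\Gamma_n)^{-1}\big)^{1/2}-\big(2\,\mathrm{KL}(\Pi_n\|\nu)\big)^{1/2}.$$
The trace in (23) is at most $n$, so $\Omega^c$ contributes $O(1)$ to its mean. Minkowski's inequality on $\Omega$ gives $E\,\mathrm{tr}\,\Gamma_n\Sigma_n\ge N(P^\star-\eta-o(1))$, as required.

In model (4), take $\Gamma_n=n\int_0^1\mathbf e(Z_t)\mathbf e(Z_t)^Tdt$ and let $\nu$ be the exact posterior for $\Pi$. Then (23) follows from Step 1 of the proof of Lemma 2, and $E\,\mathrm{KL}(\Pi_n\|\nu)\le-\log\Pi(\mathcal A)$. The same coupling concludes. □

5.6. **Proof of Theorem 3.** Let $b\to0$. Put $L=\log(1/b)$ if $d=2$, and $L=1$ otherwise. Fix a nonzero smooth bump supported inside $C_1$. Let $\varphi_c$ be its copy on each grid cube $c\subset D$ of side $b$. Call $c$ *typical* if
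$$c_1b^2L<\int_0^1\varphi_c(Z_t)^2dt<c_2b^2L.$$
Step 1 of the proof of Lemma 2 holds for any bandwidth tending to zero. So for suitable $c_1,c_2$, each cube is typical with probability at least $b^{d-2}/(CL)$.

The number of typical cubes thus has mean at least $1/(Cb^2L)$. It never exceeds $1/(c_1b^2L)$, because the total time is 1. Hence it is of order $1/(b^2L)$ on an event of probability bounded away from zero.

Given a path in that event, consider the functions $f=\alpha\sum\pm\varphi_c$, summed over typical cubes, with $\alpha^2=c_3/(nb^2L)$. They satisfy
$$|f|_\beta^2\le C\alpha^2b^{d-2\beta-2}/L.$$
The functions $t\mapsto\varphi_c(Z_t)$ are orthogonal, and each sign is observed with bounded signal-to-noise ratio. Under independent uniform signs, the Bayes risk is therefore at least $\alpha^2/C$. Now choose $b$ as follows:

- for $d=2$, by $nb^{2\beta+2}L^2=1$;
- for $3\le d<2\beta+2$, $b=n^{-1/(2\beta+4-d)}$;
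- for $d\ge2\beta+2$, $b=n^{-1/2}$.

For small $c_3$, all these functions lie in $\mathbf W(\beta,1/2)$, and $\alpha^2$ has the announced order. □

## 6. Appendix

**Lemma 5.** *In model (3), let $\delta_n\to0$, $\log n\le k\le3\log n$ and $S=k^{-1/2}\sum_{i<k}\varepsilon_i$. Then $E_x(S\mid X_{k/n})\to0$ in $L_2$, uniformly in $k$, in $f\in\mathbf W(\beta,\delta_n)$ and in the starting point $x$.*

*Proof.* The fourth moment of $S$ is bounded. So it suffices to show that $E_x[S\,g(X_{k/n})]\to0$ uniformly over measurable $|g|\le1$.

Let $k'=\lfloor(1-\eta)k\rfloor$. Dropping the terms $i\ge k'$ from $S$ costs $C\sqrt\eta$. The Markov property then replaces $g(X_{k/n})$ by $P_{(k-k')/n}\,g(X_{k'/n})$, where $P_t$ is the semigroup of $X$. The estimate of Krylov and Safonov (1981) gives
$$|P_tg(y)-P_tg(y')|\le C\big(|y-y'|/\sqrt t\big)^\alpha,$$
where $C$ and $\alpha>0$ depend only on $d$ and the ellipticity bounds.

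By Itô's isometry, replacing $X$ by $x+\sigma(x)W$ changes the shortened sum by $o(1)$ and $X_{k'/n}$ by $o(\sqrt{k/n})$, in $L_2$. By the Hölder bound, this changes the expectation by $o(1)$. For Brownian motion,
$$E\Big(\sum_{i<k'}\varepsilon_i\ \Big|\ W_{k'/n}\Big)=\frac{n|W_{k'/n}|^2/k'-d}{\sqrt{2d}},$$
which has variance 1. The remaining expectation is thus at most $k^{-1/2}$ in absolute value. Let $n\to\infty$ and then $\eta\to0$. □

The last computation follows the entropy method of Bogachev, Röckner and Shaposhnikov (2016).

**Lemma 6.** *Let $p_t$ be the density at time $t$ of a driftless diffusion started at $x$. Suppose that its diffusion matrix $a$ is uniformly elliptic and bounded, with bounded derivatives of all orders. Then*
$$\mathrm{KL}\big(p_t\,\|\,\phi_{ta(x)}(\cdot-x)\big)\le Ct\|\nabla a\|_\infty^2,$$
*where $C$ depends only on $d$ and the ellipticity bounds.*

*Proof.* Write $g_t=\phi_{ta(x)}(\cdot-x)$, $u=\log(p_t/g_t)$ and
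$$v=\mathrm{div}\,a+(a-a(x))\nabla\log g_t.$$
The two forward equations give
$$\frac d{dt}\int p_tu=-\frac12\int p_t\,\nabla u\cdot(a\nabla u+v)\le\frac18\int p_t\,v\cdot a^{-1}v.$$
Integration by parts is justified with a cutoff, because $p_t$ and its derivatives have Gaussian decay while $|u|$ grows at most quadratically.

Now $|v(y)|\le C\|\nabla a\|_\infty(1+|y-x|^2/t)$, and $\int|y-x|^4p_t(y)\,dy\le Ct^2$. So the derivative is at most $C\|\nabla a\|_\infty^2$. Finally, the entropy tends to 0 with $t$. This follows from (17) for $a$, the two-sided Gaussian bounds, and dominated convergence after the substitution $y=x+\sqrt t\,z$. □
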